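\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\E}{\mathbb E}

\title{Tight Worst-Case Size Bounds for Linear and Bounded-Width Convex Formulations of Long-Run CVaR Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ergodic average-cost Markov decision process (MDP) with $N$ state-action pairs is a linear program with $N$ inequalities. Xia and Glynn reduced the minimization of long-run CVaR over stationary policies to one such MDP for each possible value at risk (VaR), which can take $N^2$ pairs in total. We show that this size is optimal in the worst case, up to a constant factor. We consider convex programs in which each constraint involves a bounded number of linear forms. A program must track the optimal CVaR when the costs above all VaR values are perturbed, and the perturbation may enter only its objective, affinely. For a fixed probability level, costs in $[0,1]$, $K$ possible VaR values and a small error $\varepsilon$, the worst-case number of constraints needed has order $N\min\{K,1/\varepsilon\}$. Order $NK$ is also needed for exact reductions to a minimum over ergodic average-cost MDPs whose data are differentiable in the perturbation, and for describing the convex hull of the optimal steady distributions. For a fixed combination of the mean and $\ell$ CVaR levels, the worst-case size of exact formulations has order $N^{\ell+1}$. The bounds use no complexity assumption. They concern formulation size and not the running time of arbitrary algorithms.
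\end{abstract}

\section{Introduction}\label{sec_intro}

Much of the theory of Markov decision processes (MDPs) rests on a short description of optimality. For an ergodic MDP with $S$ states and $A$ actions, the least average cost is determined by $SA$ Bellman inequalities, or dually by a linear program with $SA$ nonnegative variables \citep{Puterman94}. Risk criteria usually lack this structure. A common remedy is to introduce an auxiliary parameter or enlarge the state until a standard MDP appears. This paper asks how large the enlargement must be.

Conditional value at risk (CVaR) is the main example. By \cite{Rockafellar02}, the CVaR of a loss $X$ at level $\alpha$ is the minimum of $y+\frac{1}{1-\alpha}\E[X-y]^+$ over thresholds $y$, and the value at risk (VaR) is a minimizer. \cite{Bauerle11} applied this formula to accumulated costs. \cite{Xia22} applied it to the steady-state cost of an ergodic MDP; see also the journal version by \cite{Xia23}. They wrote long-run CVaR minimization as a bilevel problem with one standard MDP per threshold, and they showed that at most $SA$ thresholds are needed. The total size is thus at most $(SA)^2$. Regarding this as too expensive, they derived a local optimality equation of the usual size and a policy iteration algorithm for it. That equation does not guarantee global optimality.

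Subsequent work treats neighboring questions. \cite{XiaYu23} solve the \emph{maximization} of long-run CVaR by two linear programs. \cite{XiaMa23} give global algorithms for the steady-state mean-variance problem, and \cite{Wang26} study reinforcement learning for long-run CVaR. A similar enumeration of thresholds is used in robust combinatorial optimization \citep{Bertsimas03}. We know of no earlier superlinear lower bound for long-run CVaR minimization. In particular, these works leave open whether a better state augmentation, a global system of Bellman inequalities or a convex reformulation could have size close to $SA$.

We show that, in the worst case, none of these improves on enumeration by more than a constant factor. A lower bound must let some data vary, because a single number is the value of a trivial program. We fix the transition kernel and vary only the \emph{tail costs}, namely those that exceed the VaR of every policy. The CVaR of each policy is affine in these costs, and so is the objective of the bilevel problem. We ask other formulations to depend on them in the same way.

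There are three contributions. First, for fixed $\alpha$, costs in $[0,1]$, $K$ possible VaR values and small error $\varepsilon$, the worst-case size of such a formulation has order
\[
SA\cdot\min\{K,1/\varepsilon\}.
\]
This holds for linear programs and for all convex programs whose constraints each involve a bounded number of linear forms (Theorem~\ref{thm_main}). The number $K$ can have order $SA$. Secondly, the lower bound of order $K\cdot SA$ holds for exact reductions to ergodic standard MDPs, even when their costs and transitions depend on the tail costs in any differentiable way (Theorem~\ref{thm_mdp}). It also holds for the convex hull of the optimal steady distributions, a statement that involves no perturbation (Theorem~\ref{thm_hull}). Thirdly, for a fixed combination of the mean and $\ell$ CVaR levels, the worst-case size of exact formulations of the first kind has order $(SA)^{\ell+1}$ (Theorem~\ref{thm_levels}).

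The idea of the construction is that the threshold is one variable shared by all states. An MDP with order $q^2$ state-action pairs can store two vertices of a graph in its threshold and choose two more by its actions. Its optimal CVaR then encodes the lightest of $q^4$ cliques on four vertices.

To bound the size of convex programs for this clique problem, we use the factorization method of \cite{Yannakakis91} and the unique disjointness matrix of \cite{Fiorini15}. The approximate form of the method is due to \cite{Braun15}, who build on an inequality of \cite{Razborov92}. Planting a small Boolean function in a large random instance follows \cite{Chan16}. Exact formulations over products of small cones were studied by \cite{Fawzi13} and \cite{Saunderson20}. We need a bound that is tight up to a constant factor and tolerates constant error, and we prove one in the Appendix. It combines sunflowers, which \cite{Razborov85} applied to monotone circuits for cliques, with the barycentric spanners of \cite{Awerbuch08}.

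Section~\ref{sec_model} defines the model and the formulations. Section~\ref{sec_main} constructs the hard MDPs and proves the bounds. Section~\ref{sec_ext} treats mean-CVaR, several levels and maximization. Section~\ref{sec_conclusion} discusses the scope of the results.

\section{Problem Formulation}\label{sec_model}

We use the model of \cite{Xia22}. A finite MDP has $S$ states, $A$ actions, transition probabilities $p(i'|i,a)$ and costs $c(i,a)$. Let $\mathcal D$ be the set of stationary randomized policies. The MDP is \emph{ergodic} if each $d\in\mathcal D$ induces an irreducible aperiodic chain. We assume this throughout and write $\pi^d$ for the steady distribution on state-action pairs. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the maximum norm.

Fix $\alpha\in(0,1)$. The pseudo cost and the pseudo CVaR at threshold $y$ are
\[
\tilde c(y,i,a)=y+\frac{[c(i,a)-y]^+}{1-\alpha},\qquad
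\widetilde{\CVaR}^d(y)=\sum_{i,a}\pi^d(i,a)\,\tilde c(y,i,a).
\]
The long-run CVaR is $\CVaR^d=\min_y\widetilde{\CVaR}^d(y)$. The minimum is attained at $\VaR^d$, the lower $\alpha$-quantile of $c$ under $\pi^d$. Let $\mathbb C$ be the set of values of $c$ and let $\mathbb Y=\{\VaR^d:d\in\mathcal D\}\subseteq\mathbb C$. The bilevel formulation is
\begin{equation}\label{eq_bilevel}
\CVaR^*:=\min_{d\in\mathcal D}\CVaR^d=\min_{y\in\mathbb Y}\ \min_{d\in\mathcal D}\ \widetilde{\CVaR}^d(y).
\end{equation}
Any superset of $\mathbb Y$, such as $\mathbb C$, may be used in its place, and a deterministic policy attains the minimum \citep[Lemma~2 and Theorem~1]{Xia22}.

Put $\bar y=\max\mathbb Y$. The set of \emph{tail perturbations} is
\[
\Theta=\big\{\theta:\ |\theta(i,a)|\le[c(i,a)-\bar y]^+\ \text{for all } i,a\big\}.
\]
Replacing $c$ by $c+\theta$ changes no policy's VaR, and it adds $\theta/(1-\alpha)$ to the pseudo cost at every $y\le\bar y$. The optimal CVaR for the cost $c+\theta$ is therefore
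\begin{equation}\label{eq_Phi}
\Phi(\theta)=\min_{d\in\mathcal D}\Big\{\CVaR^d+\frac{\langle\pi^d,\theta\rangle}{1-\alpha}\Big\},\qquad\theta\in\Theta .
\end{equation}

\begin{definition}\label{def_form}
A nonempty set $Q$ has $R$ \emph{constraints of width} $b$ if
\[
Q=\{z\in Z:\ B_tz\in C_t,\ t=1,\dots,R\},
\]
where $Z$ is an affine subspace of a Euclidean space, each $B_t$ is a linear map into $\mathbb R^b$, and each $C_t\subseteq\mathbb R^b$ is convex. A \emph{formulation} is such a set together with a function $\Lambda(\theta,z)$ that is affine in each argument. Its value is $\hat\Phi(\theta)=\inf_{z\in Q}\Lambda(\theta,z)$. It has \emph{error} $\varepsilon$ if $|\hat\Phi-\Phi|\le\varepsilon$ on $\Theta$, and it is \emph{exact} if it has error $0$. It is \emph{first-order exact} if $\hat\Phi(\theta)=\Phi(\theta)+o(\|\theta\|)$ as $\theta\to0$ in $\Theta$, with equality of the values at $0$.
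\end{definition}

The set $Q$ and the function $\Lambda$ may depend on $p$, $c$ and $\alpha$ in any way. Variables and linear equations are not counted. A linear inequality has width~1, however many variables it contains. Three-dimensional second-order, exponential and power cones have width~3, and semidefinite blocks of fixed order have fixed width.

\section{Main Results}\label{sec_main}

We begin with the upper bound. It is the disjunctive program of \cite{Balas98} applied to \eqref{eq_bilevel}.

\begin{lemma}\label{lem_upper}
Every ergodic MDP with costs in $[0,1]$ has, for each $\varepsilon\ge0$, a formulation with error $\varepsilon$ and at most $SA\cdot\min\{|\mathbb Y|,1+1/\varepsilon\}$ linear inequalities.
\end{lemma}

\begin{proof}
Keep the largest element of $\mathbb Y$, discard the others within $\varepsilon$ of it, and repeat on the rest. The kept set $\mathbb Y'$ has at most $\min\{|\mathbb Y|,1+1/\varepsilon\}$ elements. Raising $y$ by at most $\varepsilon$ raises the pseudo cost by at most $\varepsilon$. Hence using $\mathbb Y'$ in \eqref{eq_bilevel} gives error $\varepsilon$ for every $\theta\in\Theta$.

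Take variables $z_y(i,a)\ge0$ for $y\in\mathbb Y'$, with total sum~1 and with
\[
\sum_a z_y(i',a)=\sum_{i,a}z_y(i,a)\,p(i'|i,a)\qquad\text{for all } y,i'.
\]
The nonnegative solutions of the equations for one $y$ are the nonnegative multiples of the distributions $\pi^d$. So the minimum of $\sum_{y,i,a}z_y(i,a)[\tilde c(y,i,a)+\theta(i,a)/(1-\alpha)]$ is the required minimum over $y\in\mathbb Y'$ and $d$.
\end{proof}

Next we show how a threshold can act as a shared variable. A \emph{network} with $K$ labels is a finite set $V$ of nodes arranged in $H$ layers, each node having between $1$ and $q$ actions. An action outside the last layer has a weight in $[-1,1]$ and moves to a random node of the next layer. An action in the last layer is a label in $[K]$. A run through the network collects a total weight $W$ and ends with a label $Y$. For $k\in[K]$ and $i\in V$, define
\[
U_k(i)=\min\ \E\big[\,W+|Y-k|\ \big|\ \text{start at } i\,\big],
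\]
where the minimum is over policies. By backward induction, one choice of an action at each node attains these minima for all $i$.

\begin{lemma}\label{lem_embed}
Let $\mu$ be a distribution with full support on the nodes of a network. Put
\[
L=\frac{H+3}{\min\{\alpha,1-\alpha\}},\qquad \kappa=\frac{1}{6(1-\alpha)LK}.
\]
There is an ergodic MDP with $|V|+4$ states, $q$ actions and costs in $[0,1]$ such that $\mathbb Y\subseteq\{k/(3K):k\in[K]\}$ and
\begin{equation}\label{eq_embed}
\CVaR^*=\frac23+\kappa\min_{k\in[K]}\sum_{i\in V}\mu(i)U_k(i).
\end{equation}
An action of weight $w$ has cost $2/3+w/(6K)$. The kernel and all other costs are independent of the weights.
\end{lemma}

\begin{proof}
We describe the costs multiplied by $3K$. Each node is a state, and an action of weight $w$ costs $2K+w/2$. Add states $s_+,s_-,s_1,s_0$ with costs $3K,2K,2K,0$. Label $k$ costs $k$ and leads to $s_-$ with probability $k/(2K)$, and to $s_+$ otherwise. Both $s_+$ and $s_-$ lead to $s_1$. The chain stays at $s_1$ for a geometric time with mean $m_1$, then at $s_0$ for a geometric time with mean $m_0$, and then enters the network at a node drawn from $\mu$. Repeat actions so that every state has $q$ of them.

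Let $\tau\le H-1$ be the expected number of weighted actions in a run started from $\mu$. It does not depend on the policy, because the network is layered. Set
\[
m_0=\alpha L-\tfrac12,\qquad m_1=(1-\alpha)L-\tfrac32-\tau .
\]
Both numbers exceed~2. Under any policy every state leads to $s_0$, and $s_0$ leads to every state and has a self-loop. So the MDP is ergodic.

Successive entries into the network divide time into independent cycles of mean length $\tau+2+m_1+m_0=L$. A cycle contains one label and, on average, $m_0$ steps of cost $0$. All its other steps cost more than $K$. In steady state, cost $0$ has probability $\alpha-1/(2L)$, and costs at most $K$ have probability $\alpha+1/(2L)$. Hence every VaR lies in $[K]$.

The expected number of steps per cycle with cost above $K$ is $h=(1-\alpha)L-\frac12$. Their expected total cost is $2Kh+K+\frac12\E[W-Y]$. We use the renewal-reward theorem and $[Y-k]^+=\frac12(|Y-k|+Y-k)$. For every policy $d$ and $k\in[K]$,
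\begin{align*}
(1-\alpha)L\cdot\widetilde{\CVaR}^d(k)
&=(h+\tfrac12)k+\big(2Kh+K+\tfrac12\E[W-Y]-hk\big)+\E[Y-k]^+\\
&=2K(1-\alpha)L+\tfrac12\E\big[W+|Y-k|\big].
\end{align*}
Minimizing over $d$ and $k$ and dividing the costs by $3K$ gives \eqref{eq_embed}.
\end{proof}

We now choose the network. Let $\Omega=[q_1]\times\dots\times[q_r]$. An \emph{edge weighting} $w$ consists of tables $w_{jl}:[q_j]\times[q_l]\to\mathbb R$ for $j<l$. Define
\[
w(x)=\binom r2^{-1}\sum_{j<l}w_{jl}(x_j,x_l),\qquad F(w)=\min_{x\in\Omega}w(x).
\]
Thus $F(w)$ is the least mean edge weight of an $r$-clique in a complete $r$-partite graph.

\begin{lemma}\label{lem_clique}
Let $1\le n\le q$ and $\Omega=[n]\times[n]\times[q]\times[q]$. There is an ergodic MDP $\mathcal M(n,q)$ with costs in $[0,1]$ and
\[
S\le18q,\qquad A=q,\qquad|\mathbb Y|\le n^2,\qquad|\mathbb C|\le2n^2+3,
\]
and there is a linear map $w\mapsto\theta(w)$, with the following property. If $\|w\|\le1/8$, then $\theta(w)\in\Theta$ and
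\begin{equation}\label{eq_clique}
\Big|\Phi(\theta(w))-\frac23-\kappa F(w)\Big|\le\frac{\kappa\|w\|}{50q^2}.
\end{equation}
Here $\kappa$ is as in Lemma~\ref{lem_embed} with $H=5$ and $K=n^2$.
\end{lemma}

\begin{proof}
Identify the labels $k\in[n^2]$ with pairs $(k_1,k_2)\in[n]^2$. Given an edge weighting $w$, build the following five layers. Weights that are not mentioned are zero.
\begin{enumerate}
\item The root chooses $x_3\in[q]$ and moves to node $x_3$.
\item Node $x_3$ chooses $x_4\in[q]$ at weight $\frac16w_{34}(x_3,x_4)$. It moves with equal probabilities to one of the five nodes $\star$, $(1,3,x_3)$, $(2,3,x_3)$, $(1,4,x_4)$, $(2,4,x_4)$.
\item Node $\star$ chooses $v\in[n]$ and moves to $[1,2,v]$. Node $(j,l,v)$ moves to $[j,l,v]$.
\item Node $[j,l,v]$ chooses $u\in[n]$ at weight $\frac56w_{jl}(u,v)$. If $l\ge3$, it moves to $\langle j,u\rangle$. If $l=2$, it moves to $\langle1,u\rangle$ or $\langle2,v\rangle$ with probability $\frac12$ each.
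\item Node $\langle j,u\rangle$, where $j\in\{1,2\}$, offers the $n$ labels whose $j$th coordinate is $u$.
\end{enumerate}
There are $9q+3n+2$ nodes. Write $U_k(i;w)$ for the node values. Each is 1-Lipschitz in $w$, since the coefficients of the weights along a run sum to at most~1.

Fix $k$ and suppose $\|w\|\le1/4$. The value of $\langle j,u\rangle$ is $0$ if $u=k_j$ and at least $1$ otherwise. From a node of layer~3, choosing $v=k_2$ at $\star$ and $u=k_j$ in layer~4 therefore permits $Y=k$. Any other choice forces $\E|Y-k|\ge\frac12$ and saves at most $\frac5{12}$ in weight. It follows that
\begin{equation}\label{eq_root}
U_k(\mathrm{root};w)=F_k(w):=\min_{x_3,x_4}w(k_1,k_2,x_3,x_4).
\end{equation}

Ergodicity requires $\mu$ to have full support. Put $\xi=1/(100q^2)$. Let $\mu$ choose the root with probability $1-\xi$ and a uniform node with probability $\xi$. Let $\bar U_k(w)$ be the mean of $U_k(i;w)$ over all nodes.

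We choose base weights that cancel the effect of the uniform part. For $\zeta\in[-\frac18,\frac18]^{K}$, let $w^\zeta$ have $w^\zeta_{12}(k_1,k_2)=\zeta_k$ and all other tables zero. Then $|\bar U_k(w^\zeta)|\le K\le q^2$. Hence
\[
\zeta\mapsto\Big(-\frac{6\xi}{1-\xi}\,\bar U_k(w^\zeta)\Big)_{k\in[K]}
\]
maps this cube into itself, and it is a contraction. Let $\zeta$ be its fixed point. Define $\mathcal M(n,q)$ by applying Lemma~\ref{lem_embed} to the network for $w^\zeta$. Its costs are $0$, $\frac23$, $1$, the $K$ label costs, and at most $K$ values that involve $\zeta$. This gives the stated sizes.

Let $\|w\|\le1/8$. Passing from $w^\zeta$ to $w^\zeta+w$ changes the costs by a linear function $\theta(w)$. Only weighted actions are affected. Their costs exceed $\frac12$ and change by at most $\frac1{48}$, while $\bar y\le\frac13$. So $\theta(w)\in\Theta$. By \eqref{eq_root} and the fixed point equation,
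\begin{align*}
\sum_i\mu(i)U_k(i;w^\zeta+w)
&=(1-\xi)\big(\zeta_k/6+F_k(w)\big)+\xi\bar U_k(w^\zeta+w)\\
&=(1-\xi)F_k(w)+\xi\big(\bar U_k(w^\zeta+w)-\bar U_k(w^\zeta)\big).
\end{align*}
This is within $2\xi\|w\|$ of $F_k(w)$. Since $F=\min_kF_k$, equation \eqref{eq_embed} gives \eqref{eq_clique}.
\end{proof}

\noindent\textbf{Remark~1.} The kernel of $\mathcal M(n,q)$ has only $O(SA)$ nonzero entries, and under every policy the mean regeneration time is $8/\min\{\alpha,1-\alpha\}$. The lower bounds below are therefore caused neither by a dense kernel nor by long regeneration cycles.

\medskip
The last ingredient says that a convex program for $F$ needs a number of constraints proportional to the number of cliques. Its proof is in the Appendix.

\begin{lemma}\label{lem_size}
For all integers $r\ge2$ and $b\ge1$ there are $\sigma,\gamma>0$ such that the following holds for every $\Omega=[q_1]\times\dots\times[q_r]$. Let $Q$ have $R$ constraints of width $b$, and let $\Lambda(w,z)$ be affine in each argument. Suppose that, for some $\rho>0$,
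\[
\Big|\inf_{z\in Q}\Lambda(w,z)-F(w)\Big|\le\sigma\rho\qquad\text{whenever }\|w\|\le\rho .
\]
Then $R\ge\gamma|\Omega|-1$.
\end{lemma}

\begin{theorem}\label{thm_main}
Fix $\alpha\in(0,1)$ and $b\ge1$. There are constants $\gamma_b>0$, depending only on $b$, and $\varepsilon_0>0$, depending only on $\alpha$ and $b$, such that the following holds for all $1\le n\le q$. If a formulation of width $b$ for $\mathcal M(n,q)$ has error $\varepsilon_0/n^2$, or is first-order exact, then it has at least $\gamma_bn^2q^2-1$ constraints.

Consequently, let $N$ be sufficiently large, $1\le K\le N$ and $0\le\varepsilon\le\varepsilon_0$. Over ergodic MDPs with costs in $[0,1]$, $SA\le N$ and $|\mathbb Y|\le K$, the worst-case number of width-$b$ constraints needed for error $\varepsilon$ equals $N\min\{K,1/\varepsilon\}$, up to factors depending only on $\alpha$ and $b$.
\end{theorem}

\begin{proof}
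Take $\sigma$ and $\gamma$ from Lemma~\ref{lem_size} with $r=4$. Put $\gamma_b=\min\{\gamma,(25\sigma)^2\}$ and $\varepsilon_0=\sigma/(96(1-\alpha)L)$. If $q^2<1/(25\sigma)$, the claimed bound is negative. So we may assume $1/(50q^2)\le\sigma/2$.

Under either hypothesis there is $\rho\in(0,\frac18]$ such that
\[
|\hat\Phi(\theta(w))-\Phi(\theta(w))|\le\kappa\sigma\rho/2\qquad\text{whenever }\|w\|\le\rho .
\]
Under the first we take $\rho=\frac18$, because $\varepsilon_0/n^2=\kappa\sigma/16$. Under the second any small enough $\rho$ works. By \eqref{eq_clique}, the objective $(\Lambda(\theta(w),z)-\frac23)/\kappa$ satisfies the hypothesis of Lemma~\ref{lem_size}. Since $|\Omega|=n^2q^2$, the first assertion follows.

For the second assertion, the upper bound is Lemma~\ref{lem_upper}. For the lower bound take $q=\lfloor\sqrt{N/18}\rfloor$ and $n=\lfloor\min\{q^2,K,\varepsilon_0/\varepsilon\}^{1/2}\rfloor$.
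\end{proof}

\noindent\textbf{Remark~2.} In a standard ergodic MDP, a number $\lambda$ is at most the optimal cost if and only if some potential $g$ satisfies $SA$ linear inequalities in $\lambda$, $c$ and $g$. Suppose that a system of $R$ linear inequalities in $(\lambda,\theta,g)$ did the same for CVaR: for $\theta\in\Theta$, it is solvable in $g$ exactly when $\lambda\le\Phi(\theta)$. The dual of maximizing $\lambda$ is then an exact formulation with $R$ inequalities. On $\mathcal M(q,q)$ this forces $R$ to have order at least $(SA)^2$. In this sense the local optimality equation of \cite{Xia22} has no global counterpart of comparable size.

\medskip
Theorem~\ref{thm_main} already covers reductions to discounted or finite-horizon MDPs with a fixed kernel and costs affine in $\theta$, through their usual linear programs. For ergodic average-cost MDPs we can let the kernel vary as well.

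\begin{theorem}\label{thm_mdp}
Consider finitely many ergodic average-cost MDPs with fixed finite state and action sets. Let their costs and transition probabilities be functions of $\theta$ that are differentiable at $0$. Suppose that, for all $\theta\in\Theta$ near $0$, the least of their optimal average costs is the value $\Phi(\theta)$ of $\mathcal M(n,q)$. Then they have at least $\gamma_1n^2q^2-1$ state-action pairs in total. The family \eqref{eq_bilevel} meets these conditions with at most $18n^2q^2$ pairs.
\end{theorem}

\begin{proof}
Consider one member of the family, with cost $e_\theta$, kernel $p_\theta$, steady distributions $\pi^d_\theta$ and optimal cost $\eta(\theta)$. Let $g$ solve its Bellman equation at $\theta=0$, and put
\[
f_\theta(i,a)=e_\theta(i,a)+\sum_{i'}p_\theta(i'|i,a)g(i')-g(i).
\]
Then $f_0\ge\eta(0)$, and a policy $d$ has average cost $\langle\pi^d_\theta,f_\theta\rangle$. Let $\hat f_\theta$ be the affine approximation of $f_\theta$ at $0$. We claim that
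\begin{equation}\label{eq_linearize}
\eta(\theta)=\min_d\langle\pi_0^d,\hat f_\theta\rangle+o(\|\theta\|).
\end{equation}
Both minima can be taken over the finitely many deterministic policies, and $\pi^d_\theta\to\pi^d_0$ by ergodicity. A policy that is not optimal at $0$ attains neither minimum when $\theta$ is small. If $d$ is optimal at $0$, then $f_0(i,d(i))=\eta(0)$ for every $i$, since $\pi_0^d$ charges all these pairs. In that case
\[
\langle\pi^d_\theta-\pi^d_0,f_\theta\rangle=\langle\pi^d_\theta-\pi^d_0,f_\theta-f_0\rangle=o(\|\theta\|).
\]
Together with $f_\theta-\hat f_\theta=o(\|\theta\|)$, this proves \eqref{eq_linearize}.

Now form the linear program in the proof of Lemma~\ref{lem_upper} with one block for each member, using its kernel $p_0$ and the objective $\hat f_\theta$. It has one inequality per state-action pair, and it is first-order exact by \eqref{eq_linearize}. Theorem~\ref{thm_main} gives the lower bound. The last assertion follows from $|\mathbb Y|SA\le18n^2q^2$.
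\end{proof}

The optimal steady distributions of a standard ergodic MDP form a polytope with at most $SA$ facets. For CVaR, consider
\[
\Pi^*=\mathrm{conv}\{\pi^d:\ \CVaR^d=\CVaR^*\}.
\]
This set is the image, under $z\mapsto\sum_yz_y$, of the optimal face of the exact program in Lemma~\ref{lem_upper}. So $|\mathbb Y|SA$ inequalities describe it.

\begin{theorem}\label{thm_hull}
If the polytope $\Pi^*$ of $\mathcal M(n,q)$ is an affine image of a set with $R$ constraints of width $b$, then $R\ge\gamma_bn^2q^2-1$.
\end{theorem}

\begin{proof}
A deterministic policy attains the minimum in \eqref{eq_Phi}. For small $\theta$, such a policy must also be optimal at $\theta=0$. Hence, near $0$,
\[
\Phi(\theta)=\CVaR^*+\frac1{1-\alpha}\min_{\pi\in\Pi^*}\langle\pi,\theta\rangle .
\]
The description of $\Pi^*$ thus gives a first-order exact formulation, and Theorem~\ref{thm_main} applies.
\end{proof}

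\noindent\textbf{Remark~3.} Two actions are enough. For $q\ge2$, replace each node of the network by a binary decision tree of depth $\lceil\log_2q\rceil$, and charge each weight at the last binary choice. The proof of Lemma~\ref{lem_clique} is unchanged, with $A=2$, $S=O(q^2)$ and $H=5\lceil\log_2q\rceil$. The lower bounds $\gamma_bn^2q^2-1$ remain valid, with $\varepsilon_0$ divided by a factor of order $\log q$.

\section{Extensions}\label{sec_ext}

\subsection{Mean-CVaR and Several Probability Levels}

Fix $\beta\ge0$, weights $\lambda_1,\dots,\lambda_\ell>0$ and levels $0<\alpha_1<\dots<\alpha_\ell<1$. We minimize
\begin{equation}\label{eq_levels}
\beta\langle\pi^d,c\rangle+\sum_{t=1}^\ell\lambda_t\CVaR^d_{\alpha_t}
\end{equation}
over $d\in\mathcal D$. The case $\ell=1$ is the mean-CVaR problem of \cite{Xia22}. Define $\Theta$ using the largest VaR at level $\alpha_\ell$, and let $\Phi$ be the optimal value of \eqref{eq_levels} for the cost $c+\theta$. With costs in $[0,1]$, the proof of Lemma~\ref{lem_upper}, using one block per vector of thresholds, gives error $\varepsilon\le1$ with $O(SA\min\{SA,1/\varepsilon\}^\ell)$ inequalities. The next theorem matches this bound for small $\varepsilon$.

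\begin{theorem}\label{thm_levels}
Fix the criterion \eqref{eq_levels} and $b\ge1$. There are constants $\gamma,\varepsilon_0>0$ such that, for all $1\le n\le q$, some ergodic MDP with $S=O(\ell^2q)$, $A=q$ and costs in $[0,1]$ has the following property. Every formulation of width $b$ with error $\varepsilon_0/n^2$ has at least $\gamma n^{2\ell}q^2-1$ constraints. In particular, the worst-case size of exact formulations of width $b$ has order $(SA)^{\ell+1}$.
\end{theorem}

\begin{proof}
Let $r=2\ell+2$, $P=\binom r2$, $K=n^2$ and $\Omega=[n]^{2\ell}\times[q]^2$. We use $K$ labels of each \emph{type} $t\in[\ell]$. A label of type $t$ encodes coordinates $2t-1$ and $2t$.

The network follows Lemma~\ref{lem_clique}. Its first two layers choose $x_{r-1}$ and $x_r$, charge $w_{r-1,r}(x_{r-1},x_r)/P$, and draw one of the other $P-1$ pairs $j<l$ uniformly. Layer~3 leads to $[j,l,v]$, where $v=x_l$ if $l>2\ell$, and where $v\in[n]$ is chosen at a node $\star_{jl}$ otherwise. Node $[j,l,v]$ chooses $u\in[n]$ at weight $(P-1)w_{jl}(u,v)/P$. It moves to $\langle j,u\rangle$ if $l>2\ell$, and otherwise to $\langle j,u\rangle$ or $\langle l,v\rangle$ with equal probabilities. Node $\langle j,u\rangle$ offers the labels of type $\lceil j/2\rceil$ whose coordinate $j$ is $u$.

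Let $\mu$ mix the root with a uniform node, giving the latter a probability $\xi>0$ to be fixed below. Let $J$ be the type of the final label. The probabilities $\nu_t=\mathbb P(J=t)$ are positive and do not depend on the policy. Define $\tau$ as in Lemma~\ref{lem_embed}, and put
\[
\phi_t=\frac{\lambda_t}{1-\alpha_t},\qquad\phi_*=\min_t\phi_t,\qquad
\Gamma=\beta+\sum_t\phi_t,\qquad e_t=\beta+\sum_{t'<t}\phi_{t'}+\frac{\phi_t}2 .
\]

We give the costs multiplied by $(2\ell+1)K$. An action of weight $w$ costs $2\ell K+\phi_*w/(2\Gamma)$. Label $k$ of type $t$ costs $2(t-1)K+k$. It leads to a state of cost $2\ell K$ with probability $e_tk/(\Gamma K)\in(0,1)$, and otherwise to a state of cost $(2\ell+1)K$. The chain then visits $s_\ell,\dots,s_0$ in turn and restarts from $\mu$. State $s_t$ costs $2tK$ and has a geometric holding time with mean $m_t$, where
\begin{gather*}
m_0=\alpha_1L-\frac{\nu_1}2,\qquad m_\ell=(1-\alpha_\ell)L-\frac{\nu_\ell}2-1-\tau,\\
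m_t=(\alpha_{t+1}-\alpha_t)L-\frac{\nu_t+\nu_{t+1}}2\quad(0<t<\ell).
\end{gather*}
Choose $L$, depending only on the levels, so that every $m_t\ge2$. As before, the MDP is ergodic and its cycles have mean length $L$.

On average, a cycle has $\alpha_tL-\nu_t/2$ steps cheaper than all labels of type $t$, and $(1-\alpha_t)L-\nu_t/2$ steps more expensive than all of them. Hence every VaR at level $\alpha_t$ has the form $y_t=2(t-1)K+k_t$ with $k_t\in[K]$. At such thresholds, sum the pseudo cost $\beta c+\sum_t(\lambda_ty_t+\phi_t[c-y_t]^+)$ over a cycle and take expectations. Write $[Y-k_J]^+=\frac12(|Y-k_J|+Y-k_J)$. Outside the absolute value, the coefficient of $k_t$ is
\[
\lambda_tL-\phi_t\big((1-\alpha_t)L-\nu_t/2\big)-\phi_t\nu_t/2=0 .
\]
The label contributes the linear term $e_JY$, and the state after it contributes $-\Gamma K\cdot e_JY/(\Gamma K)$. These two terms cancel. The expected sum is therefore
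\[
\text{constant}+\frac{\phi_*}2\,\E\Big[W+\frac{\phi_J}{\phi_*}|Y-k_J|\Big],
\]
where the constant does not depend on the policy, the thresholds or $w$.

Let $\|w\|\le\frac14$. Since $\phi_J/\phi_*\ge1$, the argument for \eqref{eq_root} applies. From the root, the minimum of the last expectation over policies and thresholds is $F(w)$. From other nodes the expectation is bounded independently of $\xi$. Take $\sigma$ from Lemma~\ref{lem_size}, and choose $\xi$ so small that the minimum under $\mu$ is within $\sigma/8$ of $F(w)$ for all such $w$.

Our MDP is the one for $w=0$. The weights then act as a tail perturbation $\theta(w)$ that is linear in $w$. Up to an additive constant, $\Phi(\theta(w))$ is within $\kappa'\sigma/8$ of $\kappa'F(w)$, where $\kappa'=\phi_*/(2L(2\ell+1)n^2)$. Define $\varepsilon_0$ by $\varepsilon_0/n^2=\kappa'\sigma/8$ and apply Lemma~\ref{lem_size} with $\rho=\frac14$. The last assertion follows by taking $n=q$.
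\end{proof}

\subsection{Comparison with CVaR Maximization}

The standard dual representation of CVaR reads
\[
\CVaR^d=\max\Big\{\langle z,c\rangle:\ 0\le z\le\frac{\pi^d}{1-\alpha},\ \sum_{i,a}z(i,a)=1\Big\}.
\]
Treating $\pi^d$ as a variable, subject to the balance equations and total mass one, turns $\max_d\CVaR^d$ into a linear program with $2SA$ inequalities. The cost appears only in its objective. This agrees with the linear programming solution of \cite{XiaYu23}. On the same MDP $\mathcal M(q,q)$, maximization therefore has an exact formulation of linear size, whereas minimization requires quadratic size.

\section{Discussion and Conclusion}\label{sec_conclusion}

We have determined the worst-case size of bounded-width convex formulations of long-run CVaR minimization, in the sense of Definition~\ref{def_form}. Enumerating the thresholds is optimal up to a constant factor, and enumerating an $\varepsilon$-spaced subset of them is optimal for approximation. Differentiable reductions to ergodic standard MDPs cannot be smaller in order, and each additional CVaR level costs a further factor of order $SA$ in exact formulations.

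The constants we obtain are very small, and we have not optimized their dependence on $\alpha$ or $b$. The theorems do not cover semidefinite blocks of growing order, or algorithms that choose their subproblems after seeing the tail costs. They also give no lower bound on running time. The recent refutation of the 3SUM and APSP hypotheses \citep{Alman26} is a reason for caution in guessing one from formulation size. A natural next question is which structural conditions on an MDP allow smaller formulations. Remarks~1 and~3 show that a sparse kernel with fast regeneration is not sufficient, and neither is having only two actions.

\section*{Appendix}

Let $\omega=(\omega_j(u))$, for $j\in[r]$ and $u\in[q_j]$, be independent fair bits. Put $\chi(x,\omega)=\sum_j\omega_j(x_j)$. For a matrix $T(x,\omega)$, a set $X\subseteq\Omega$ and $e\in\{0,1\}$, define
\[
\Psi_e(X)=\E_\omega\sum_{x\in X}T(x,\omega)\,\mathbf 1\{\chi(x,\omega)=e\}.
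\]

\begin{lemma}\label{lem_rank}
For all $r,m\ge1$ there is $C=C(r,m)$ such that, for every $\Omega$, each matrix $T$ with entries in $[0,1]$ and rank at most $m$ satisfies
\[
\Psi_0(\Omega)\le C\,\Psi_1(\Omega)+C .
\]
\end{lemma}

\begin{proof}
Identify $x$ with the $r$-element set $\{(j,x_j):j\in[r]\}$. A \emph{sunflower} is a family of sets in which every two members have the same intersection, called the kernel. By \cite{Erdos60}, any family of more than $r!(p-1)^r$ sets of size $r$ contains a sunflower with $p$ members.

\emph{Step 1: dominating rows.} Every $X\subseteq\Omega$ with $|X|\ge m$ has a subset $B$ of size $m$ such that
\begin{equation}\label{eq_dom}
T(x,\omega)\le\sum_{x'\in B}T(x',\omega)\qquad\text{for all }x\in X\text{ and all }\omega .
\end{equation}
Indeed, among the rows indexed by $X$, choose a basis of their span with the largest volume. By Cramer's rule, each of these rows is a combination of the basis with coefficients in $[-1,1]$. Since $T\ge0$, the basis satisfies \eqref{eq_dom}, and we may enlarge it to size $m$.

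\emph{Step 2: one sunflower.} Take a sunflower with $2ms^2$ members, where $s\ge1$. Apply Step~1, remove $B$, and repeat. This divides the sunflower into $2s^2$ blocks of size $m$. The sum of the rows in each block dominates every later row. Collect consecutive blocks into groups $G_1,\dots,G_{2s}$ of $s$ blocks each. Put $\delta=2^{-rm}$ and $C_0=2m/\delta$. We claim that
\begin{equation}\label{eq_groups}
\Psi_0(G_{g'})\le C_0\Psi_1(G_g)+|G_{g'}|\,e^{-\delta s/8}\qquad\text{for }g<g'.
\end{equation}

Condition on the bits of the kernel. If one of them is $1$, there is no contribution to $\Psi_0$. Suppose they are all $0$. Outside the kernel the members are nonempty and disjoint. So the events $\chi(x,\omega)=1$ are independent, and each has probability at least $2^{-r}$. Call a block \emph{full} if $\chi=1$ for all its members. Blocks are full independently, each with probability at least $\delta$. By the Chernoff bound, $G_g$ has at least $\delta s/2$ full blocks, except with probability at most $e^{-\delta s/8}$. When it does, averaging \eqref{eq_dom} over these blocks gives
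\[
T(x,\omega)\le\frac{2}{\delta s}\sum_{x'\in G_g}T(x',\omega)\,\mathbf 1\{\chi(x',\omega)=1\},\qquad x\in G_{g'}.
\]
Sum this over the $ms$ members of $G_{g'}$, and use $T\le1$ on the exceptional event. This proves \eqref{eq_groups}.

Call $G_1\cup\dots\cup G_s$ the \emph{front} of the sunflower and the rest its \emph{back}. For $g'=s+1$, average \eqref{eq_groups} over $g\le s$. For $g'>s+1$, use $g=g'-1$. Adding these inequalities gives
\begin{equation}\label{eq_back}
\Psi_0(\mathrm{back})\le C_0\Psi_1(\mathrm{back})+\frac{C_0}{s}\Psi_1(\mathrm{front})+|\mathrm{back}|\,e^{-\delta s/8}.
\end{equation}
The factor $1/s$ will allow the front to be used again.

\emph{Step 3: iteration.} Start with $X_0=\Omega$. Given $X_i$, put $N_i=|X_i|$ and let $s_i$ be the largest integer $s\ge0$ with $r!(2ms^2)^r\le N_i/2$. If $s_i=0$, stop and set $I=i$. Otherwise select disjoint subfamilies of $X_i$, each a sunflower with $2ms_i^2$ members, until they cover at least half of $X_i$. The sunflower lemma permits this. Obtain $X_{i+1}$ by deleting their backs. Then $N_{i+1}\le\frac34N_i$, and at the end $N_I<2\,r!\,(2m)^r$.

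All the backs are disjoint, and the fronts within one round are disjoint. Summing \eqref{eq_back} over all the sunflowers gives
\[
\Psi_0(\Omega)\le C_0\Big(1+\sum_{i<I}\frac1{s_i}\Big)\Psi_1(\Omega)+\sum_{i<I}N_ie^{-\delta s_i/8}+2\,r!\,(2m)^r .
\]
For $i<I$, maximality of $s_i$ and $s_i+1\le2s_i$ give $s_i\ge c_0N_i^{1/(2r)}$, where $c_0>0$ depends only on $r$ and $m$. Since $N_i\ge(4/3)^{I-1-i}$, the first sum is bounded by a convergent geometric series. Since the $N_i$ are distinct integers, the second sum is at most $\sum_{N\ge1}N\exp(-\delta c_0N^{1/(2r)}/8)<\infty$. Both bounds depend only on $r$ and $m$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem_size}:}

The function $F$ is positively homogeneous, so we may rescale and assume $\rho=1$. Take $C=C(r,b+1)$ from Lemma~\ref{lem_rank}, and put
\[
\Delta=\frac1{2(1+Cr)},\qquad\sigma=\frac{\Delta}{3r^2}.
\]

First we attach a feasible point to each clique $x\in\Omega$. For a function that is affine in each of two arguments, ranging over convex sets of which one is compact, the infimum and the supremum can be exchanged \citep{Sion58}. Since $F(w)\le w(x)$, this gives
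\[
\inf_{z\in Q}\sup_{\|w\|\le1}\big[\Lambda(w,z)-w(x)\big]
=\sup_{\|w\|\le1}\inf_{z\in Q}\big[\Lambda(w,z)-w(x)\big]\le\sigma .
\]
Choose $z_x\in Q$ such that the affine function $w\mapsto\Lambda(w,z_x)-w(x)$ is at most $2\sigma$ on the unit cube. Its value at $0$ is at least $-\sigma$, and that value is the mean of its values at $w$ and $-w$. Hence
\begin{equation}\label{eq_zx}
-4\sigma\le\Lambda(w,z_x)-w(x)\le2\sigma\qquad\text{whenever }\|w\|\le1 .
\end{equation}

Next, for each $\omega$ define an edge weighting by
\[
w^\omega_{jl}(u,v)=\frac1{r^2}\Big[1-\frac r2\big(\omega_j(u)+\omega_l(v)\big)+r(r-1)\,\omega_j(u)\,\omega_l(v)\Big].
\]
The bracket takes the values $1$, $1-r/2$ and $(r-1)^2$, so $\|w^\omega\|\le1$. Averaging over $j<l$ gives $w^\omega(x)=(\chi(x,\omega)-1)^2/r^2$. Thus $F(w^\omega)\ge0$, and the affine function
\[
M_\omega(z)=r^2\big(\Lambda(w^\omega,z)+\sigma\big)
\]
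is nonnegative on $Q$. By \eqref{eq_zx},
\begin{equation}\label{eq_M}
\big|M_\omega(z_x)-(\chi(x,\omega)-1)^2\big|\le\Delta .
\end{equation}
In particular, $M_\omega(z_x)\le r^2$.

Replace each convex set $C_t$ by the polytope $\mathrm{conv}\{B_tz_x:x\in\Omega\}$. This gives a polyhedron that lies in $Q$ and contains every $z_x$. By the affine Farkas lemma, $M_\omega$ agrees on $Z$ with a nonnegative constant plus a nonnegative combination of the slacks of the inequalities defining this polyhedron. Group the slacks according to $t$. The $t$th group is an affine function of $B_tz$ that is nonnegative at every $z_x$. Therefore
\[
M_\omega(z_x)=\sum_{t=0}^{R}T_t(x,\omega),
\]
where each $T_t$ has rank at most $b+1$ and entries in $[0,r^2]$.

Apply Lemma~\ref{lem_rank} to each $T_t/r^2$ and add the results. For each $x$ we have $\mathbb P(\chi=0)=2^{-r}$ and $\mathbb P(\chi=1)=r2^{-r}$. With \eqref{eq_M}, we obtain
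\[
2^{-r}|\Omega|(1-\Delta)\le C\,r\,2^{-r}|\Omega|\,\Delta+Cr^2(R+1).
\]
Since $(1+Cr)\Delta=\frac12$, it follows that $R+1\ge|\Omega|/(2^{r+1}Cr^2)$. \qed

\end{document}
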